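# Finitely Many Random Neighbors Recover Latent Geometry for Every Nondegenerate Smooth Template, under A Priori Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wasserstein Mahalanobis distance of Wang, Li and Moosmüller uses neighborhoods of shifted Gaussians, observed through an unknown map, to approximate latent distances. We show that a finite random neighborhood of any fixed radius determines the map itself, even when the shifted density, called the template, is unknown and non-Gaussian.

The template may be any smooth positive density on $\mathbb R^n$ that vanishes at infinity and whose logarithm has no directional derivative that is constant on an open set. Candidate models are assumed to have bounded shifts and to obey locally uniform $C^k$ bounds, with $k\ge 6n+14$. Almost surely, finitely many neighbors then determine the shifts, and the map on any prescribed ball, up to an affine transformation. The recovery is Hölder stable in Wasserstein distance, with exponent $1-(3n+7)/(k-1)$. For analytic templates, one finite neighborhood determines the map on all of $\mathbb R^n$. As a consequence, covariance-normalized latent Wasserstein distances on a ball can be estimated from independent point clouds, at a rate that approaches the parametric one as $k$ grows. The number of neighbors required is not explicit.

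*Keywords: Mahalanobis distance, Wasserstein distance, latent geometry recovery, nonlinear ICA*

*MSC: 49Q22, 62H25, 39B32*

## 1 Introduction

Local covariance information can undo an unknown change of coordinates. This is the principle behind the nonlinear independent component analysis (ICA) of Singer and Coifman [12]. The image of a small latent ball reveals the Jacobian of the observation map up to rotation, and hence reveals short latent distances.

Wang, Li and Moosmüller [16] carried this principle to distribution-valued data. They observe a measure $f_\sharp\mathcal N(m,\Sigma)$ and neighbors whose latent means are drawn uniformly from a ball around $m$. From the optimal transport displacements they build a Wasserstein Mahalanobis distance. It is exact for affine $f$. For nonlinear $f$ and fixed $\Sigma$, their general error bound has the same order as the squared latent distance being estimated. This leaves a basic question.

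*Does a finite neighborhood of transformed measures determine the latent geometry exactly, when both the nonlinear map and the latent distribution are unknown?*

We keep the sampling scheme of [16] and replace the Gaussian by an unknown density $\rho$. The data are
$$\mu_j=f_\sharp\,\rho(\cdot-m_j),\qquad j=0,\dots,K,$$
with $m_0=0$ and unknown random shifts $m_j$. No correspondence between points of different measures is given.

We assume that $\rho$ is smooth, positive and vanishing at infinity, and that no directional derivative of $\log\rho$ is constant on an open set. We also assume bounded shifts and a priori $C^k$ bounds for the candidate models $(\tilde f,\tilde\rho,\tilde m)$. Informally, our main result says that almost surely, for $K$ large enough and a suitable affine map $x\mapsto Ax+b$,
$$\|\tilde f^{-1}\circ f-(A\cdot+b)\|_{C^1(B_R)}+\max_{j\le K}|\tilde m_j-Am_j|\le C\max_{j\le K}W_2(\mu_j,\tilde\mu_j)^{\tau},\tag{1}$$
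where $\tau\to1$ as $k\to\infty$. A neighborhood of a point carries information about $f$ only near that point. A neighborhood of a measure determines $f$ on an arbitrarily large ball, and everywhere if $\rho$ is analytic.

Compactness alone cannot give (1). For every template and every $K$, uniqueness fails whenever the shifts are rational (Example 2), so the problem has small divisors.

The proof compares the two orders in which a pair of shifts can be applied. This comparison forces every solution of the linearized problem to satisfy difference equations with *constant* coefficients, whatever the template. For random shifts, we invert those equations by compactly supported distributions, up to a smoothing term.

In Wasserstein space, linear ICA was studied in [11] and manifold learning in [4]. The closest identifiability theorem is that of von Kügelgen et al. [9], who treat the same shift model. They need only $n+1$ distributions and no a priori bounds, but require both the true and the candidate templates to be Gaussian. Other results assume conditionally independent components [6, 7], Gaussian mixtures with piecewise affine maps [8], or paired observations [1]. In [3], a diffeomorphism is recovered from its action on finitely many known generic densities. Here the template is unknown, and it need not be generic, parametric or a product.

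Several tools are borrowed. The argument for Lemma 1 is in the tradition of Levi-Civita's addition theorem [10]. Deconvolution through Bézout identities goes back to [2], and we obtain ours from Skoda's theorem [13]. The dimension count in Lemma 4 follows Sontag [14]. The passage from linear to nonlinear stability by interpolation follows Stefanov and Uhlmann [15].

Section 2 collects background and Section 3 defines the model. Section 4 states the results and proves the main theorem. Appendix A contains the proofs of the intermediate statements.

## 2 Preliminaries

### 2.1 Distances between measures

We write $B_R$ for the open ball of radius $R$ at the origin. For a positive definite matrix $\Sigma$, let
$$W_\Sigma^2(\alpha,\beta)=\inf_\pi\int (x-y)^\top\Sigma^{-1}(x-y)\,d\pi(x,y),$$
where $\pi$ ranges over couplings of $\alpha$ and $\beta$. Thus $W_I=W_2$.

We measure errors in the data with the weaker norm
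$$\|\mu-\nu\|_*^2=\int\Big|\int e^{it\cdot x}\,d(\mu-\nu)(x)\Big|^2(1+|t|)^{-n-3}\,dt .$$
It is bounded on pairs of probability measures. Since $e^{it\cdot x}$ is $|t|$-Lipschitz in $x$, we have $\|\mu-\nu\|_*\le C_nW_2(\mu,\nu)$.

### 2.2 Analytic tools

We use three standard facts.

**(F1)** On a closed ball, $\|\phi\|_{C^s}\le C\|\phi\|_{C^0}^{1-s/l}\|\phi\|_{C^l}^{s/l}$ for integers $0\le s\le l$.

**(F2)** The linear maps carrying a given bounded spanning subset of $\mathbb R^n$ onto itself form a bounded group. A bounded group preserves an inner product. A trilinear form that is symmetric in its first two arguments and skew in its last two is zero.

**(F3)** A finite-dimensional space of smooth functions on a ball that is closed under differentiation extends to a translation-invariant space of entire functions. Indeed, a column $F$ of basis functions satisfies $\partial_pF=M_pF$ with commuting matrices $M_p$, so $F(u)=\exp\big(\sum_p(u-u^0)_pM_p\big)F(u^0)$.

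We also use a special case of Skoda's division theorem.

**Theorem 1** ([13, Théorème 1], with $\alpha=2$). *Let $G=(G_0,\dots,G_p)$ be entire on $\mathbb C^n$, with $p\ge n$, and let $\varphi$ be plurisubharmonic. If $\int|G|^{-4n-2}e^{-\varphi}<\infty$, then there is an entire $H=(H_0,\dots,H_p)$ with*
$$\sum_l G_lH_l=1,\qquad \int|H|^2|G|^{-4n}e^{-\varphi}<\infty .$$

## 3 Mahalanobis distance after unmixing

Fix $\delta>0$, a smooth diffeomorphism $f$ of $\mathbb R^n$, and a probability density $\rho=e^{-U}$. Let $m_0=0$, and let $m_1,m_2,\dots$ be independent and uniform in $B_\delta$. Set
$$\mu_j=f_\sharp\,\rho(\cdot-m_j),\qquad \Sigma_K=\frac1K\sum_{j=1}^K m_jm_j^\top .$$

A *candidate model* is a triple $\tilde M=(\tilde f,\tilde\rho,(\tilde m_j)_{j\ge0})$. Here $\tilde f$ is a diffeomorphism of $\mathbb R^n$, $\tilde\rho$ is a positive probability density, and $\tilde m_0=0$. Define $\tilde\mu_j$ and $\tilde\Sigma_K$ as above. The misfit of the candidate is
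$$\Delta_K=\max_{0\le j\le K}\|\mu_j-\tilde\mu_j\|_*\le C_n\max_{0\le j\le K}W_2(\mu_j,\tilde\mu_j).$$

**Definition 1.** If $\tilde\Sigma_K$ is invertible, the *unmixed Wasserstein Mahalanobis distance* is
$$d_{\tilde M}(\mu,\nu)=W_{\tilde\Sigma_K}\big(\tilde f^{-1}_\sharp\mu,\ \tilde f^{-1}_\sharp\nu\big).$$

The neighborhood is used twice: first to fit the map, and then to normalize by the covariance. An affine change of the candidate's latent coordinates alters neither $\Delta_K$ nor $d_{\tilde M}$.

## 4 Recovery results for an unknown template

The main theorem uses two assumptions, stated in Section 4.1. Assumption 1 is the nondegeneracy of the template, and Assumption 2 gives the a priori bounds.

**Theorem 2 (Main Result).** *Let $\rho$ satisfy Assumption 1. For almost every sequence $(m_j)$, the following holds. Let $\mathcal C$ be a class of candidates satisfying Assumption 2 with $k\ge6n+14$, let $R>0$, and put*
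$$\tau=1-\frac{3n+7}{k-1}.$$
*There are finite $K_0$ and $C$ such that, for every $K\ge K_0$ and every $\tilde M\in\mathcal C$, some affine map $x\mapsto Ax+b$ with $\|A\|,\|A^{-1}\|\le C$ satisfies*
$$\|\tilde f^{-1}\circ f-(A\cdot+b)\|_{C^1(B_R)}+\max_{j\le K}|\tilde m_j-Am_j|\le C\Delta_K^\tau .\tag{2}$$
*If $\rho$ is also real analytic, then $K_0$ can be chosen independently of $R$. In that case, $\Delta_K=0$ implies that $\tilde f^{-1}\circ f$ is affine on all of $\mathbb R^n$.*

**Remark 1.** The numbers $K_0$ and $C$ depend on the true model, including its shifts, and on $\mathcal C$ and $R$. The proof gives no explicit bound for them. The radius $\delta$ need not be small, and $f$ need not be close to affine.

**Corollary 1.** *In the setting of Theorem 2, take $K\ge\max\{K_0,n\}$ and $\Delta_K$ sufficiently small. For all probability measures $\alpha,\beta$ supported in $B_R$,*
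$$\big|d_{\tilde M}(f_\sharp\alpha,f_\sharp\beta)-W_{\Sigma_K}(\alpha,\beta)\big|\le C\Delta_K^\tau\,W_{\Sigma_K}(\alpha,\beta).\tag{3}$$
*If $\rho$ is analytic and $\Delta_K=0$, the two distances are equal for all $\alpha,\beta\in\mathcal P_2(\mathbb R^n)$.*

*Proof.* Almost surely the matrices $\Sigma_K$, $K\ge n$, are invertible and converge to $\frac{\delta^2}{n+2}I$. By (2),
$$A^{-1}\tilde\Sigma_KA^{-\top}=\Sigma_K+O(\Delta_K^\tau),$$
and $A^{-1}(\tilde f^{-1}\circ f)-\mathrm{id}$ is $O(\Delta_K^\tau)$-Lipschitz on $B_R$. The two ground costs on $B_R\times B_R$ therefore differ by a factor $1+O(\Delta_K^\tau)$. Minimizing over couplings gives (3). In the last case, the costs coincide everywhere. ∎

**Remark 2.** If $\alpha$ and $\beta$ are translates of one measure by $m$ and $m'$, the last statement reads
$$d_{\tilde M}^2(f_\sharp\alpha,f_\sharp\beta)=(m-m')^\top\Sigma_K^{-1}(m-m').$$
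This is the counterpart, for nonlinear $f$, of the exact affine identity in [16, Theorem 2]. Moreover, $\frac{\delta^2}{n+2}W_{\Sigma_K}^2=(1+O_P(K^{-1/2}))W_2^2$, uniformly over pairs of measures.

**Corollary 2.** *In the setting of Theorem 2, let $K\ge K_0$ and suppose that $\mathcal C$ contains the true model. Let $\hat\mu_j$ be the empirical measure of $N$ independent samples from $\mu_j$. Let $\tilde M\in\mathcal C$ minimize $\max_{j\le K}\|\tilde\mu_j-\hat\mu_j\|_*$ to within $N^{-1/2}$. Given the shifts, for $0<p<1$, with probability at least $1-p$, the left side of (2) is at most*
$$C\left(\frac{\log((K+1)/p)}{N}\right)^{\tau/2}.$$
*If $K\ge n$ and this quantity is small, it also bounds the relative error in (3).*

*Proof.* A variance computation gives $\mathbb E\|\hat\mu_j-\mu_j\|_*\le C_nN^{-1/2}$. Changing one sample changes this norm by at most $C_n/N$. Apply McDiarmid's inequality and a union bound, and use $\Delta_K\le2\max_j\|\hat\mu_j-\mu_j\|_*+N^{-1/2}$. ∎

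We make no claim about the cost of computing this estimator.

### 4.1 Technical assumptions

**Assumption 1.** The function $U$ is smooth, and $U(x)\to\infty$ as $|x|\to\infty$. For no $v\ne0$ is $v\cdot\nabla U$ constant on a nonempty open set.

This holds whenever $\rho$ is smooth, positive and strictly log-concave. It also holds for every positive analytic density that vanishes at infinity. Indeed, a locally constant directional derivative would then be globally constant, contradicting integrability. Nondegenerate Gaussians, their finite mixtures, and Student and logistic densities are all included.

**Assumption 2.** The shifts $\tilde m_j$ are bounded, uniformly in $j$ and over $\mathcal C$. On each ball, the $C^k$ norms of $\tilde f$, $\tilde f^{-1}$ and $\log\tilde\rho$ are bounded uniformly over $\mathcal C$.

These bounds may grow arbitrarily with the ball. Candidate templates need not satisfy Assumption 1.

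The next two examples show that neither the nondegeneracy nor the randomness of the shifts can simply be dropped.

**Example 1.** Let $n\ge2$, and let $\rho$ be constant on $B_{2\delta}$. Any volume-preserving diffeomorphism $h$ supported in $B_\delta$ preserves $\rho(\cdot-m)$ for all $m\in B_\delta$. Thus even the whole neighborhood cannot distinguish $f$ from $f\circ h$.

**Example 2.** Suppose $\omega\ne0$ and $\omega\cdot m_j\in2\pi\mathbb Z$ for all $j\le K$. Such an $\omega$ exists if $K\le n$ or if the shifts are rational. For small $\varepsilon$, the diffeomorphism $h(x)=x+\varepsilon\sin(\omega\cdot x)\,\omega$ commutes with all these shifts. Hence $(f\circ h^{-1},h_\sharp\rho,(m_j))$ reproduces $\mu_0,\dots,\mu_K$, for every template.

### 4.2 Proof of the main result

Write $a_j=-m_j$ and $S(z)=(\nabla U(z),1)$. By Assumption 1,
$$S(O)\text{ spans }\mathbb R^{n+1}\text{ for every nonempty open set }O.\tag{4}$$
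Statements involving the shifts are understood almost surely. In particular, $(a_j)$ is dense in $B_\delta$.

Lemmas 1–5 lead to stability of the linearized problem (Proposition 1). Lemmas 6–8 bring a well-fitting candidate close enough to the truth for the linearization to apply.

**Lemma 1.** *For an open ball $O$, let $\mathcal B(O)$ be the space of maps $\beta:O\to\mathbb R^{n+1}$ such that*
$$(\beta(u)-\beta(v))\cdot S(u+v)=0,\qquad u,v\in O.\tag{5}$$
*Then $\dim\mathcal B(O)\le(n+1)^2$. The components of its elements lie in a finite-dimensional space $\mathcal F$ of entire functions that is closed under differentiation and translation.*

We now fix the following objects.

- The ball $O$ maximizes $\dim\mathcal B(O)$. We write $\mathcal B=\mathcal B(O)$, and $\mathcal F$ is the associated space. Restriction to a smaller ball $O'$ is injective by analyticity, so it maps $\mathcal B$ onto $\mathcal B(O')$.
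- The point $x_0$ is twice the center of $O$, and $D_R=x_0+\overline{B_R}$.
- The radius $r\in(0,\delta]$ is such that $(2n+3)r$ is at most the radius of $O$.
- The radius $R_0\ge(4n+4)\delta$ is such that $D_{R_0}$ contains the $3\delta$-neighborhood of the compact set $Z=\arg\min U$.
- The points $u_1,u_2,\dots$ are those $a_j$, $j\ge1$, that lie in $B_r$, in order. They are independent and uniform in $B_r$.

Finitely many of these points detect equation (5).

**Lemma 2.** *For $b=(b_1,\dots,b_J)\in(\mathbb R^{n+1})^J$, put*
$$(L_J(x)b)_{ij}=(b_i-b_j)\cdot S(x+u_i+u_j).$$
*For all sufficiently large $J$ and all $x\in D_{(4n+3)r}$,*
$$\ker L_J(x)=\{(\beta(x/2+u_i))_{i\le J}:\beta\in\mathcal B\},$$
*and this kernel has dimension $\dim\mathcal B$.*

The next lemma deals with the small divisors.

**Lemma 3.** *There are finitely many signed measures $\sigma_l$, each supported on finitely many $u_i$ and annihilating $\mathcal F$, such that*
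$$\delta_0=\sum_l\nu_l*\sigma_l+\psi .\tag{6}$$
*Here $\delta_0$ is the Dirac mass, the $\nu_l$ are distributions of order at most $2n+2$ supported in $\overline{B_{(4n+1)r}}$, and $\psi$ is smooth and supported in $\overline{B_{(4n+2)r}}$.*

Estimates are carried outward from $D_r$ by shifts that point inward.

**Lemma 4.** *For each $R$ there is a $K$ with the following property. Whenever $r\le|x-x_0|\le R$, the vectors*
$$S(x+a_j),\qquad j\le K,\quad |x+a_j-x_0|<|x-x_0|-r/2,$$
*span $\mathbb R^{n+1}$. If $U$ is analytic, one $K$ works for all $R$.*

**Lemma 5.** *Let $R\ge R_0$, and let $K$ be sufficiently large, independently of $R$ if $U$ is analytic. Suppose that a continuous $w:D_R\to\mathbb R^{n+1}$ and a function $\eta$ satisfy*
$$\eta(x+a_j)=w(x)\cdot S(x+a_j)+\omega_j(x),\qquad x\in D_R,\ 0\le j\le K,\tag{7}$$
*with $\omega_j\in C^{l+2n+2}(D_R)$. Then $w\in C^l(D_R)$, and*
$$\|w\|_{C^l(D_R)}\le C_l\Big(\|w\|_{C^0(D_R)}+\max_j\|\omega_j\|_{C^{l+2n+2}(D_R)}\Big).$$
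*If all $\omega_j$ vanish and $w=0$ on $D_r$, then $w=0$ on $D_R$.*

**Proposition 1.** *For $R\ge R_0$, there are $K_1$ and $C$ with the following property. Let $\xi\in C^1(D_R;\mathbb R^n)$ satisfy $\xi(x_0)=0$ and $D\xi(x_0)=0$, and let $t_0=0$ and $t_1,\dots,t_{K_1}\in\mathbb R^n$. Suppose that, for some function $\eta$,*
$$\eta(x+a_j)=\nabla U(x+a_j)\cdot(\xi(x)+t_j)-\operatorname{div}\xi(x)+E_j(x)\tag{8}$$
*for $x\in D_R$ and $0\le j\le K_1$. Then*
$$\|\xi\|_{C^1(D_R)}+\max_{j\le K_1}|t_j|\le C\max_{j\le K_1}\|E_j\|_{C^{2n+4}(D_R)} .$$
*If $U$ is analytic, $K_1$ is independent of $R$.*

To pass to the nonlinear problem, we normalize each candidate. Let $x\mapsto Ax+b$ be the first-order Taylor polynomial of $\tilde f^{-1}\circ f$ at $x_0$, and set
$$g=A^{-1}(\tilde f^{-1}\circ f-b),\qquad \xi=g-\mathrm{id},\qquad t_j=m_j-A^{-1}\tilde m_j,$$
$$V(y)=-\log\big(|\det A|\,\tilde\rho(Ay+b)\big).$$
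Over $\mathcal C$, the quantities $A$, $A^{-1}$, $b$, $t_j$ are bounded, and $g$, $g^{-1}$, $V$ are locally bounded in $C^k$.

Let $p_j$ and $\tilde p_j$ be the densities of $\mu_j$ and $\tilde\mu_j$, and put $e_j=\log(p_j/\tilde p_j)\circ f$. A change of variables gives
$$V(g(x)+a_j+t_j)-\log\det Dg(x)=U(x+a_j)+e_j(x).\tag{9}$$

**Lemma 6.** *On each ball, $\max_{j\le K}\|e_j\|_{C^1}\le C\Delta_K^\gamma$, where $\gamma=\frac{k-2}{k+n+1}$ and $C$ is independent of $K$ and of the candidate.*

**Lemma 7.** *Let $g$ be a $C^3$ diffeomorphism of $\mathbb R^n$, let $V\in C^3(\mathbb R^n)$, and let $\theta:B_\delta\to\mathbb R^n$ be bounded. Suppose that*
$$V(g(x)+\theta(u))-\log|\det Dg(x)|=U(x+u)\tag{10}$$
*for all $x\in\mathbb R^n$ and $u\in B_\delta$. Then $g$ is affine.*

**Lemma 8.** *Given $R$ and $\varepsilon_0>0$, there are $K_2$ and $\Delta_*>0$ such that $K\ge K_2$ and $\Delta_K\le\Delta_*$ imply*
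$$\|\xi\|_{C^1(D_R)}+\max_{j\le K}|t_j|\le\varepsilon_0 .\tag{11}$$

*Proof of Theorem 2.* It suffices to bound the left side of (11) by $C\Delta_K^\tau$ for each $R\ge R_0$. We first do so assuming that $K\ge K_1$ and that (11) holds with $\varepsilon_0$ sufficiently small. Norms are taken on $D_R$.

*Step 1: the map.* Put $\varepsilon=\|\xi\|_{C^1}+\max_{j\le K_1}|t_j|$. By (F1) applied to $D\xi$, we have $\|\xi\|_{C^2}\le C\varepsilon^{1/2}$.

Fix $j\le K_1$ and $x\in D_R$, and write $z=x+a_j$. Differentiating (9) gives
$$|\nabla V(z)-\nabla U(z)|\le C(\varepsilon^{1/2}+\Delta_K^\gamma).$$
Taylor expansion of (9) gives
$$U(z)-V(z)=\nabla V(z)\cdot(\xi(x)+t_j)-\operatorname{div}\xi(x)-e_j(x)+O(\varepsilon^2).$$
Define $E_j$ by (8), with $\eta=U-V$. The last two displays show that
$$\|E_j\|_{C^0}\le C(\Delta_K^\gamma+\varepsilon^{3/2}).$$
By its definition, $E_j$ is also bounded in $C^{k-1}$. Let $\vartheta=1-\frac{2n+4}{k-1}$. Then (F1) and Proposition 1 give
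$$\varepsilon\le C\Delta_K^{\gamma\vartheta}+C\varepsilon^{3\vartheta/2}.$$
Since $k\ge6n+14$, we have $3\vartheta/2>1$, so the last term can be absorbed when $\varepsilon_0$ is small. Since $\gamma\vartheta\ge\tau$, we obtain $\varepsilon\le C\Delta_K^\tau$.

*Step 2: the remaining shifts.* Equation (9) with $j=0$ now gives $|V-U|\le C\Delta_K^\tau$ on $D_R$. For any $j\le K$, apply (9) at $x=z-a_j$ to get
$$\sup_{z\in D_\delta}|U(z+t_j)-U(z)|\le C\Delta_K^\tau .$$
By (4) and Taylor's formula, the left side is at least $c|t_j|$ when $|t_j|\le\varepsilon_0$ and $\varepsilon_0$ is small. Thus $|t_j|\le C\Delta_K^\tau$, with $C$ independent of $K$.

*Step 3: removing the smallness condition.* Take $K_0\ge\max\{K_1,K_2\}$. If $\Delta_K\le\Delta_*$, Lemma 8 supplies (11). Otherwise, (2) follows from the a priori bounds after enlarging $C$.

*Step 4: analytic templates.* Take $K_0$ for the radius $R_0$, large enough that Lemma 4 and Proposition 1 hold for all radii. We claim that Lemma 8 holds for every $R$ with $K_2=K_0$. Steps 1–3 then apply to every $R$.

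Consider a sequence of candidates with $K\ge K_0$ and $\Delta_K\to0$. By the estimate already proved, $\max_{j\le K}|t_j|\to0$ and $\xi\to0$ on $D_{R_0}$. Any subsequential limit $(g,V)$ in $C^{k-1}_{\rm loc}$ satisfies (9) with $t_j=0$ and $e_j=0$ for $j\le K_0$. We must show that $g=\mathrm{id}$.

Otherwise, let $D_T$, with $R_0\le T<\infty$, be the largest ball on which $g=\mathrm{id}$. Then $V=U$ on $D_T$. For $x_*\in\partial D_T$, Lemma 4 gives $n+1$ indices such that the points $x_*+a_j$ are interior to $D_T$ and the vectors $S(x_*+a_j)$ are independent. With these indices, the map
$$\Phi(y,c)=\big(U(y+a_j)+c\big)_j$$
is injective near $(x_*,0)$. For $x$ near $x_*$, equation (9) says that
$$\Phi\big(g(x),-\log\det Dg(x)\big)=\Phi(x,0).$$
So $g=\mathrm{id}$ near every point of $\partial D_T$, which contradicts the choice of $T$. This proves the claim.

Finally, $A$ and $b$ do not depend on $R$, which gives the last assertion of the theorem. ∎

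## Appendix A Proofs

### A.1 Proof of Lemma 1

Fix $u^0\in O$. By (4), there are $v_0,\dots,v_n\in O$ such that the vectors $S(u+v_i)$ form a basis for all $u$ in a ball $O'\subset O$ around $u^0$. The equations
$$\beta(u)\cdot S(u+v_i)=\beta(v_i)\cdot S(u+v_i)$$
show that $\beta$ is smooth on $O'$ and is determined there by $\beta(v_0),\dots,\beta(v_n)$. Thus every $\beta\in\mathcal B(O)$ is smooth on $O$, and the restrictions to $O'$ form a space of dimension at most $(n+1)^2$.

The operators $\partial_{u_p}-\partial_{v_p}$ annihilate $S(u+v)$. Applying two of them to (5) gives
$$(\partial_p\partial_q\beta(u)-\partial_p\partial_q\beta(v))\cdot S(u+v)=0 .$$
So $\mathcal B(O)$ is closed under second derivatives.

Let $\mathcal F$ be the span of the components of its elements and of their first derivatives. This space is closed under differentiation, and its restriction to $O'$ is finite-dimensional. By (F3), its elements are analytic on $O'$. Since $u^0$ was arbitrary, they are analytic on $O$. Restriction to $O'$ is therefore injective. This gives the dimension bound, and (F3) gives the rest. ∎

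### A.2 Proof of Lemma 2

Put $X=D_{(4n+3)r}$. For $x\in X$, we have $x/2+B_r\subset O$. By (4), density and compactness, there is a $J_0$ such that the vectors $S(x+u+u_i)$, $i\le J_0$, span $\mathbb R^{n+1}$ for all $x\in X$ and $u\in\overline{B_r}$.

Fix $x\in X$. Given $b_1,\dots,b_{J_0}$, let $\bar b(u)$ be the unique least-squares solution of
$$\bar b(u)\cdot S(x+u+u_i)=b_i\cdot S(x+u+u_i),\qquad i\le J_0 .$$
It is continuous in $u$ and linear in the $b_i$.

If $J\ge J_0$ and $b\in\ker L_J(x)$, then $b_j=\bar b(u_j)$ for every $j\le J$. Keeping only the first $J_0$ entries therefore identifies these kernels with a decreasing sequence of subspaces. For a vector in their intersection, density gives
$$(\bar b(u)-\bar b(v))\cdot S(x+u+v)=0,\qquad u,v\in B_r .$$
That is, $\bar b(\cdot-x/2)\in\mathcal B(x/2+B_r)$. So the intersection has dimension at most $\dim\mathcal B$, and $\dim\ker L_J(x)\le\dim\mathcal B$ for large $J$.

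The dimension of the kernel is upper semicontinuous in $x$, and it is nonincreasing in $J\ge J_0$. By compactness, the bound holds on all of $X$ for large $J$.

Conversely, each vector $(\beta(x/2+u_i))_{i\le J}$ with $\beta\in\mathcal B$ lies in the kernel. For large $J$, evaluation at $u_1,\dots,u_J$ is injective on the translation-invariant space $\mathcal F$. These vectors then form a space of dimension $\dim\mathcal B$. ∎

### A.3 Proof of Lemma 3

Let $d=\dim\mathcal F$. Constants solve (5), so $d\ge1$.

*Step 1: a small-value estimate.* We claim that there are $T$ and $C$ such that
$$\mathbb P\big(|1-e^{-\zeta\cdot u}F(u)|\le t\big)\le Ct^{1/d}\tag{12}$$
for all $t>0$, all $\zeta\in\mathbb C^n$ with $|\zeta|\ge T$, and all $F$ in the complexification of $\mathcal F$. Here $u$ is uniform in $B_r$.

Choose a coordinate $q$ with $\lambda:=|\zeta_q|\ge|\zeta|/\sqrt n$. Let $Q$ be the characteristic polynomial of $\partial_q$ on $\mathcal F$. The function $y=1-e^{-\zeta\cdot u}F$ satisfies $Q(\partial_q+\zeta_q)y=Q(\zeta_q)$.

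Freeze the other coordinates, and use the variable $s=\lambda u_q$. For large $T$, the equation becomes
$$\prod_{i=1}^d(\partial_s+c_i)\,y=\prod_{i=1}^dc_i,\qquad \tfrac12\le|c_i|\le2 .\tag{13}$$

Let $I$ be an interval of length $\ell\le1$ on which $\{|y|\le t\}$ has measure $\kappa>0$. This set contains $d+1$ points that are pairwise at least $\kappa/(3d)$ apart. The divided differences of $y$ of orders $0,\dots,d$ at these points are $O(t\kappa^{-d})$.

By the Hermite–Genocchi formula, $i!$ times a divided difference of order $i$ is an average of $y^{(i)}$ over points of $I$. With $M_i=\sup_I|y^{(i)}|$, it follows that
$$M_i\le Ct\kappa^{-d}+\ell M_{i+1},\qquad 0\le i\le d .$$
Differentiating (13) gives $M_{d+1}\le C\max_{i\le d}M_i$. For $\ell$ small, depending only on $d$, we obtain $\max_{i\le d}M_i\le Ct\kappa^{-d}$. But (13) bounds this maximum below by a positive constant. Hence $\kappa\le Ct^{1/d}$.

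Cover each rescaled chord of $B_r$ by at most $1+2r\lambda/\ell$ such intervals, and undo the scaling. Fubini's theorem gives (12).

*Step 2: the measures.* Since $\mathcal F$ consists of analytic functions, evaluation at $u_1,\dots,u_d$ is almost surely injective on $\mathcal F$. Condition on these points, and let $F_1,\dots,F_d$ be the basis with $F_i(u_j)=1_{\{i=j\}}$.

For $1\le l\le p:=d(4n+3)$, set
$$\sigma_l=\delta_{u_{d+l}}-\sum_{i=1}^dF_i(u_{d+l})\,\delta_{u_i},\qquad G_l(\zeta)=\int e^{\zeta\cdot u}\,d\sigma_l(u).$$
Each $\sigma_l$ annihilates $\mathcal F$.

Let $G_0$ be the Laplace transform of a smooth probability density $\chi$ supported in $B_r$. Choose $\chi$ so concentrated near the origin that $G_0$ has no zero in $\{|\zeta|\le T\}$.

For $|\zeta|\ge T$, apply (12) with $F=\sum_ie^{\zeta\cdot u_i}F_i$ to the independent points $u_{d+1},\dots,u_{d+p}$. This gives
$$\mathbb P\big(e^{r|\operatorname{Re}\zeta|}|G(\zeta)|\le t\big)\le Ct^{4n+3},$$
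and therefore $\mathbb E|G(\zeta)|^{-4n-2}\le Ce^{(4n+2)r|\operatorname{Re}\zeta|}$.

*Step 3: division.* The function
$$\varphi(\zeta)=(4n+2)r|\operatorname{Re}\zeta|+(n+1)\log(1+|\zeta|^2)$$
is plurisubharmonic. By Step 2 and Fubini's theorem, $\int|G|^{-4n-2}e^{-\varphi}<\infty$ almost surely. Theorem 1 provides entire functions $H_l$ with $\sum_lG_lH_l=1$.

We have $|G|\le Ce^{r|\operatorname{Re}\zeta|}$. The integral bound on $H$ and the sub-mean value inequality on unit balls then give
$$|H(\zeta)|\le C(1+|\zeta|)^{n+1}e^{(4n+1)r|\operatorname{Re}\zeta|}.$$
By the Paley–Wiener–Schwartz theorem [5, Theorem 7.3.1], an entire function with this growth is the Laplace transform of a distribution supported in $\overline{B_{(4n+1)r}}$. Let $\nu_l$ be the distribution corresponding to $H_l$.

The Fourier transform of $\nu_l$ grows at most with power $n+1$, so $\nu_l$ has order at most $2n+2$. Identity (6) follows, with $\psi=\nu_0*\chi$. ∎

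### A.4 Proof of Lemma 4

Let $v=(x-x_0)/|x-x_0|$. Every shift in the ball $-\frac{3r}4v+B_{r/4}$, which lies in $B_r$, satisfies the required inequality. By (4) and density, finitely many shifts work at $x$. The same shifts work near $x$, so compactness gives the first assertion.

Now let $U$ be analytic. Choose finitely many open balls $Q\subset B_r$ such that each ball $-\frac{3r}4v+B_{r/4}$, $|v|=1$, contains one of them. For each $Q$, consider the analytic set
$$\big\{(x,c,y_1,\dots,y_{2n+1})\in\mathbb R^n\times\mathbb S^n\times Q^{2n+1}:\ c\cdot S(x+y_i)=0\text{ for all }i\big\}.$$
By (4), its fibers over $(x,c)$ have dimension at most $(2n+1)(n-1)$. Its dimension is therefore at most
$$2n+(2n+1)(n-1)=(2n+1)n-1,$$
so its projection to $Q^{2n+1}$ is a null set. Almost surely, the first $2n+1$ shifts falling in $Q$ thus give spanning vectors at every $x\in\mathbb R^n$. ∎

### A.5 Proof of Lemma 5

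Take $J$ as in Lemma 2, so large that every $\sigma_l$ is supported on $\{u_1,\dots,u_J\}$. Take $K$ large enough to include these shifts and those of Lemma 4. Write $\omega_{(i)}$ for the residual belonging to the shift $u_i$.

For $x\in X=D_{(4n+3)r}$, put $b(x)=(w(x+u_i))_{i\le J}$. Equation (7) gives two expressions for $\eta(x+u_i+u_j)$. Comparing them yields
$$(L_J(x)b(x))_{ij}=\omega_{(i)}(x+u_j)-\omega_{(j)}(x+u_i).\tag{14}$$

Let $\sigma$ be one of the measures of Lemma 3, acting componentwise on such vectors $b$. By Lemmas 1 and 2, it vanishes on $\ker L_J(x)$. Hence
$$(\sigma w)(x):=\int w(x+u)\,d\sigma(u)=\sigma\,L_J(x)^\dagger L_J(x)\,b(x).$$
The rank of $L_J(x)$ is constant on $X$, so its pseudo-inverse is smooth there. By (14), $\sigma w$ is bounded in $C^{l+2n+2}(X)$ by the corresponding norms of the residuals.

For $x\in D_r$, identity (6) gives
$$w(x)=\sum_i\big\langle\nu_i,(\sigma_iw)(x+\cdot)\big\rangle+\int\psi(y)\,w(x+y)\,dy .$$
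For continuous $w$, this formula follows by mollification. It proves the asserted regularity and estimate on $D_r$.

To extend them, compare the equations with indices $j$ and $0$ in (7):
$$w(x)\cdot S(x+a_j)=w(x+a_j)\cdot S(x+a_j)+\omega_0(x+a_j)-\omega_j(x).\tag{15}$$
Suppose the estimate holds on $D_T$, where $T\ge r$. Near each $x\in D_R$ with $T\le|x-x_0|\le T+r/2$, Lemma 4 gives $n+1$ independent equations (15) in which $x+a_j$ is interior to $D_T$. Solving them for $w(x)$, and using compactness, extends the estimate to $D_{\min\{T+r/2,R\}}$.

Finitely many steps reach $D_R$. The same induction proves the last assertion. ∎

### A.6 Proof of Proposition 1

Equation (8) has the form (7), with
$$w=(\xi,-\operatorname{div}\xi),\qquad \omega_j=E_j+\nabla U(\cdot+a_j)\cdot t_j .$$

*Step 1: the homogeneous solutions.* Let $\mathcal N_K$ be the space of $\xi$ with $\xi(x_0)=0$ and $D\xi(x_0)=0$ that solve (8) for $j\le K$, with $E_j=0$ and some $t_j$ and $\eta$.

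The equation with $j=0$ determines $\eta$ on $D_R$ from $\xi$. For $z\in D_{R-\delta}$, we then have
$$\nabla U(z)\cdot\big(\xi(z-u)+t(u)\big)-\operatorname{div}\xi(z-u)=\eta(z)\tag{16}$$
at $u=a_j$, where $t(a_j)=t_j$. By (4), we can choose $n$ points $z$ at which the gradients of $U$ form a basis. So $t_j$ is determined by $\xi$, and $|t_j|\le C\|\xi\|_{C^1}$.

For large $K$, Lemma 5 shows that the elements of $\mathcal N_K$ are smooth and that its $C^1$ unit ball is precompact. The spaces $\mathcal N_K$ are thus finite-dimensional and decreasing. We show that their intersection is zero.

*Step 2: the function $t$ is linear.* Let $\xi$ lie in the intersection. Solving (16) at the chosen points defines a smooth function $t$ on $B_\delta$. By density, (16) holds for all $u\in B_\delta$.

Fix a coordinate $q$, and put
$$Y(z)=\partial_q\xi(z-u)-\partial_qt(u),\qquad P=D\partial_qt(u).$$
Differentiating (16) in $u_q$ gives
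$$\nabla U(z)\cdot Y(z)=(\operatorname{div}\partial_q\xi)(z-u).\tag{17}$$
Applying $\nabla_z+\nabla_u$ to (17) gives
$$D^2U(z)\,Y(z)=P^\top\nabla U(z).\tag{18}$$

Taking $z\in Z$ in (17) shows that $\operatorname{div}\partial_q\xi=0$ on $Z+B_\delta$. Fix $\delta'<\delta$. Since $U\to\infty$ at infinity, some compact sublevel set $\Omega$ of $U$, with nonempty interior, lies in $Z+B_{\delta-\delta'}$. For $|u|\le\delta'$, equation (17) gives $\nabla U\cdot Y=0$ near $\Omega$. The flow $\phi_s$ of $Y$ is therefore complete on $\Omega$ and maps it onto itself.

By (18),
$$\nabla U(\phi_s(z))=e^{sP^\top}\nabla U(z),\qquad z\in\Omega.$$
So $e^{sP^\top}$ carries the compact spanning set $\nabla U(\Omega)$ onto itself. This set depends on neither $q$ nor $u$.

By (F2), applied to the transposed group, all the matrices $P$ are skew for one inner product. The form $\langle D^2t(u)[v_1,v_2],v_3\rangle$ is then symmetric in $v_1,v_2$ and skew in $v_2,v_3$, so it vanishes. Since $\delta'$ was arbitrary, $Dt$ is a constant matrix $M$ on $B_\delta$.

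*Step 3: the kernel is zero.* Fix $x$ in the interior of $D_R$. By (17), the quantity $\nabla U(z)\cdot(\partial_q\xi(x)-\partial_q t)$ is constant for $z$ in $(x+B_\delta)\cap D_{R-\delta}$. This set has nonempty interior, so (4) gives $D\xi(x)=M$. The normalization at $x_0$ now forces $M=0$ and $\xi=0$. Hence $\mathcal N_{K_1}=\{0\}$ for some $K_1$.

If $U$ is analytic, take $K_1$ for the radius $R_0$, large enough for Lemma 5 at all radii. A homogeneous solution on $D_R$ then has $t_j=0$ and vanishes on $D_{R_0}$. By the last assertion of Lemma 5, it vanishes on $D_R$.

*Step 4: the estimate.* If the estimate failed, there would be a sequence with $\|\xi\|_{C^1}+\max_j|t_j|=1$ and $E_j\to0$ in $C^{2n+4}$. Lemma 5 with $l=2$ bounds $\xi$ in $C^2$.

Along a subsequence, $\xi$ converges in $C^1$, the $t_j$ converge, and $\eta$ converges on each set $D_R+a_j$. The limit is a nonzero homogeneous solution, contradicting Step 3. ∎

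### A.7 Proof of Lemma 6

On compact sets, $p_j$ and $\tilde p_j$ are bounded in $C^{k-1}$ and bounded away from zero, uniformly in $j$ and over $\mathcal C$. It therefore suffices to estimate $q=p_j-\tilde p_j$.

Take $\phi\in C_c^\infty$ with integral one and vanishing moments of orders $1,\dots,k$. Put $\phi_h=h^{-n}\phi(\cdot/h)$ for $h\le1$. On compact sets, Taylor's formula gives
$$\|q-q*\phi_h\|_{C^1}\le Ch^{k-2}.$$
Fourier inversion and the Cauchy–Schwarz inequality give
$$\|q*\phi_h\|_{C^1}\le C\Delta_Kh^{-n-3}.$$
If $0<\Delta_K\le1$, choose $h=\Delta_K^{1/(k+n+1)}$. The other cases are immediate. ∎

### A.8 Proof of Lemma 7

By (10), if $x$ has density $\rho(\cdot+u)$, then $g(x)+\theta(u)$ has density $e^{-V}$. In particular, $e^{-V}$ is a probability density. It therefore has no nonzero period, and the values of $\nabla V$ span $\mathbb R^n$.

It follows that (10) determines $\theta(u)$ uniquely. Being bounded with a closed graph, $\theta$ is continuous. Evaluate (10) at $n$ points where the gradients of $V$ are independent. The inverse function theorem then shows that $\theta$ is $C^3$.

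Differentiation in $u$ gives
$$\nabla U(x+u)=D\theta(u)^\top\nabla V(g(x)+\theta(u)),\tag{19}$$
so $D\theta(u)$ is invertible. Put
$$\phi(v)=\int\min\{1,|v\cdot\nabla V|\}\,e^{-V}.$$
By (19), $\phi(D\theta(u)v)=\int\min\{1,|v\cdot\nabla U|\}\,\rho$, which does not depend on $u$.

Hence $D\theta(u)D\theta(0)^{-1}$ preserves the set $\{\phi<\min_{|v|=1}\phi\}$, which is a bounded neighborhood of the origin. By (F2), there is an inner product for which $\langle D\theta(u)v_2,D\theta(u)v_3\rangle$ is constant in $u$. Differentiate, and apply (F2) to the form $\langle D^2\theta[v_1,v_2],D\theta\,v_3\rangle$. This shows that $D\theta$ is a constant matrix $P$.

Finally, differentiate (10) in $x$ and use (19):
$$\big(Dg(x)^\top P^{-\top}-I\big)\nabla U(x+u)=\nabla\log|\det Dg(x)| .$$
The right side does not depend on $u$. By (4), $Dg(x)=P$ for every $x$. ∎

### A.9 Proof of Lemma 8

Suppose not. Then there is a sequence of candidates that violate (11), with $K\to\infty$ and $\Delta_K\to0$. Pass to a subsequence along which $g$, $g^{-1}$ and $V$ converge in $C^{k-1}_{\rm loc}$, and each $t_j$ converges.

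By Lemma 6, the limit satisfies (9) with $e_j=0$ for all $j$. The $a_j$ are dense in $B_\delta$ and the $t_j$ are bounded, so (10) holds for some bounded function $\theta$. Lemma 7 and the normalization give $g=\mathrm{id}$. The equation with $j=0$ then gives $V=U$. In particular, $\xi\to0$ in $C^1(D_R)$.

Now choose any index $j\le K$ for each term of the sequence. By (9) and Lemma 6, every limit point $(u,t)$ of the pairs $(a_j,t_j)$ satisfies $U(\cdot+u+t)=U(\cdot+u)$. Hence $t=0$. It follows that $\max_{j\le K}|t_j|\to0$, a contradiction. ∎
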